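\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\tJ}{\tilde{\mathbf{J}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\blam}{\bm{\lambda}}

\begin{document}

\title{A One-Step Drift Proof for Max-Weight with Explicit Learning and Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cellular network saves energy by putting base stations to sleep, but pays a price for each switch. Krishnasamy, Akhil, Arapostathis, Sundaresan and Shakkottai proposed a policy that occasionally redraws the active base stations from the solution of an estimated linear program, and allocates rates by Max-Weight. They proved that it is stable and has near-optimal cost, assuming bounded i.i.d.\ arrivals, i.i.d.\ finite-state channels, and a load that stays in the capacity region when raised by twice the policy's capacity gap. We give a short, self-contained proof of this theorem, for the same policy and under the same hypotheses. Subtracting a multiple of the weight of the current activation state from the quadratic Lyapunov function gives a one-step drift bound that holds however the solution of the linear program moves. The proof therefore needs no uniqueness or continuity of that solution, no convergence theory for time-inhomogeneous Markov chains, and no concentration inequality.
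\end{abstract}

\section{Introduction}

A dense cellular network can often carry its traffic with only some of its base stations (BSs) active. The operator then faces an \emph{activation cost} for each slot in which a BS is on, and a \emph{switching cost} each time a BS is turned off. The second cost calls for holding the active set fixed over long stretches. This correlates the available service across slots, and the quadratic Lyapunov function need not have negative drift in any given slot.

Krishnasamy et al.\ \cite{KAASS18} solve this problem with a policy that learns the arrival and channel statistics, changes the active set rarely, and runs Max-Weight on the active BSs. Their main result \cite[Theorem~3]{KAASS18} gives stability and near-optimal cost for bounded i.i.d.\ arrivals and i.i.d.\ finite-state channels, provided the load has a prescribed margin inside the capacity region. Their proof shows that the solution of the estimated linear program converges, deduces that the law of the activation state converges, and then bounds the drift over a long window of slots.

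\subsection*{Main Contributions}

We reprove this result in full (Theorem~\ref{thm:main}) without establishing either convergence. The proof rests on two observations.

\begin{enumerate}
\item \textbf{One Lyapunov function for all activation distributions:} In each slot the policy either keeps its activation state or redraws it. For such dynamics, one explicit correction to the quadratic Lyapunov function cancels the memory of the activation state, and the correction does not depend on the distribution of the redraw (Lemma~\ref{lem:drift}).

\item \textbf{Slack in place of continuity:} Once the estimation error is at most half the capacity gap, \emph{every} optimal solution of the estimated program serves the true load with room to spare and has nearly optimal cost (Lemma~\ref{lem:accurate}). It does not matter which solution is selected.
\end{enumerate}

Beyond elementary probability and compactness, we use only the strong law of large numbers and the second Borel--Cantelli lemma. No result of \cite{KAASS18} is assumed.

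\subsection*{Related Work}

The model, the policy and the theorem are due to \cite{KAASS18} and its conference version \cite{KAASS17}. We know of no proof of the theorem other than theirs, and compare the two arguments in Section~\ref{sec:discussion}.

The techniques used here are established ones. Max-Weight and its quadratic Lyapunov function go back to Tassiulas and Ephremides \cite{TE92}. Adding a correction that absorbs correlated service is the perturbed Lyapunov function method, which Buche and Kushner \cite{BK04} applied to wireless scheduling. Under Markov modulation such corrections come from the Poisson equation; see Hurtado-Lange and Grosof \cite{HG26} for a recent use in queueing. Tassiulas \cite{T98} also adds a schedule-dependent term to the Lyapunov function, in the analysis of a randomized scheduler with memory. Our contribution is to notice that, for the policy of \cite{KAASS18}, one correction works for every distribution the learner can output, and to build the proof on this.

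Comparing a stable policy with a static randomized rule through time averages, mixing with a strictly feasible rule, and telescoping a drift bound are standard steps \cite{GNT06,N10}. Treating estimation error as a loss of slack in the drift is also the approach of Neely, Rager and La Porta \cite{NRL12}, in a model without switching costs.

\paragraph*{Notation}
Arrays indexed by BS--user pairs are treated as vectors. Inequalities, positive parts and the addition of a scalar act entrywise. We keep the symbols of \cite{KAASS18} where possible, and cite its results by their numbers in the arXiv version.

\section{System Model}

\subsection{Arrivals and Channels}

Time is slotted. There are $M$ BSs and $n$ users, with one queue for each connected BS--user pair, and $\bQ(t)$ is the vector of queue lengths at the start of slot $t\ge1$. The arrival vector $\bA(t)$ has entries in $\{0,\dots,\bar{\mathsf A}\}$ and mean $\blam$. The channel state $H(t)$ has law $\bmu$ on a finite set $\mathcal H$. The pairs $(\bA(t),H(t))$ are i.i.d.\ over $t$.

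\subsection{Activation and Rate Allocation}

In slot $t$ the scheduler first picks an activation state $\bJ(t)\in\mathcal J:=\{0,1\}^M$, using only the past and its own randomization. It then sees the channels of the active BSs and picks a rate vector $\bS(t)\in\mathcal R(\bJ(t),H(t))$. Here $\mathcal R(\mathbf 1,h)$ is a nonempty set of vectors with entries in $\{0,\dots,\bar{\mathsf R}\}$, and $\mathcal R(j,h)$ is obtained from it by zeroing the rates of the BSs that are off in $j$. The model assumes that
\begin{equation}\label{eq:inclusion}
\mathcal R(j,h)\subseteq\mathcal R(\mathbf 1,h)\qquad\text{for all } j,h .
\end{equation}
Arrivals precede transmissions, so
\begin{equation}\label{eq:queue}
\bQ(t+1)=\bigl(\bQ(t)+\bA(t)-\bS(t)\bigr)^+ .
\end{equation}
With constants $\mathsf C_0,\mathsf C_1\ge0$, the cost in slot $t$ is
\[
C(t):=\mathsf C_0\,\|(\bJ(t-1)-\bJ(t))^+\|_1+\mathsf C_1\,\|\bJ(t)\|_1 .
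\]
All probabilities refer to a fixed but arbitrary initial condition $(\bJ(0),\bQ(1))$. Since $\bQ(t+1)\le\bQ(1)+\bar{\mathsf A}t$, every expectation below is finite. We put
\[
B:=nM\max\{\bar{\mathsf A}^2,\bar{\mathsf R}^2\},
\]
so that $\|\bA(t)-\bS(t)\|_2^2\le B$, and $\|\br\|_2^2\le B$ for every rate vector $\br$.

\section{Optimization Framework}

\subsection{Stability and Network Cost}

The following notions are those of \cite{KAASS18}.

\begin{definition}[Stability]\label{def:stable}
A policy is \emph{stable} if there are $\bar Q,\rho>0$ such that, from every initial condition,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\PP\bigl[\|\bQ(t)\|_1\le\bar Q\bigr]>\rho .
\]
\end{definition}

\begin{definition}[Network Cost]
The cost of a policy $\varphi$ is
$C^\varphi(\bmu,\blam):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EE[C(t)]$.
\end{definition}

Let $\mathfrak M$ be the class of Markov policies under which $(\bJ(t-1),\bQ(t))$ is an ergodic Markov chain. These policies may be randomized and may know the statistics. The \emph{capacity region} $\Lambda(\bmu)$ consists of the arrival rate vectors at which some policy in $\mathfrak M$ is stable. The \emph{optimal cost} $C^{\mathfrak M}(\bmu,\blam)$ is the infimum of $C^\varphi(\bmu,\blam)$ over the policies $\varphi\in\mathfrak M$ that are stable at $\blam$.

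\subsection{A Linear Program and a Comparison Point}

Let $\mathcal X$ be the compact convex set of vectors $\bx=(\bm\sigma,\bm\beta)\ge0$ with
\[
\sum_{j\in\mathcal J}\sigma_j=1,\qquad
\sum_{\br\in\mathcal R(j,h)}\beta_{j,h,\br}=\sigma_j\quad\text{for all } j\in\mathcal J,\ h\in\mathcal H .
\]
The service rate of $\bx$, and the vector $\bc^0$ that gives its activation cost, are defined by
\[
\bs(\bx,\bmu):=\sum_{j,h,\br}\mu(h)\,\beta_{j,h,\br}\,\br,\qquad
\bc^0\cdot\bx:=\mathsf C_1\sum_j\sigma_j\|j\|_1\in[0,M\mathsf C_1].
\]
The linear program $L_{\bc}(\bmu,\blam)$ minimizes $\bc\cdot\bx$ over $\bx\in\mathcal X$ subject to $\bs(\bx,\bmu)\ge\blam$. We call $\bs(\bx,\bmu)-\blam$ the \emph{surplus} of $\bx$, and write
\[
\eta:=\max_{\bx\in\mathcal X}\ \min_{m,u}\ \bigl(\bs(\bx,\bmu)-\blam\bigr)_{m,u}
\]
for the largest surplus available to all queues at once. It does not depend on any parameter of the policy.

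\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(I)] If $\varphi\in\mathfrak M$ is stable at arrival rate $\bm\nu$, then some $\bx\in\mathcal X$ has $\bs(\bx,\bmu)\ge\bm\nu$ and $\bc^0\cdot\bx\le C^\varphi(\bmu,\bm\nu)$.
\item[(II)] If $\epsilon_g>0$ and $\blam+2\epsilon_g\in\Lambda(\bmu)$, then $\eta\ge2\epsilon_g$, and some $\bx^*\in\mathcal X$ has
\[
\bs(\bx^*,\bmu)\ge\blam+2\epsilon_g,\qquad
\bc^0\cdot\bx^*\le C^{\mathfrak M}(\bmu,\blam)+2M\mathsf C_1\epsilon_g/\eta .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

\section{Policy with Unknown Statistics}

\subsection{The Explore-Exploit Policy}

We restate the policy $\phi(\epsilon_p,\epsilon_s,\epsilon_g)$ of \cite[Algorithm~1]{KAASS18}. Its parameters are a perturbation size $\epsilon_p$, a switching probability $\epsilon_s$ and a capacity gap $\epsilon_g$. At the outset it draws a uniformly random unit vector $\bm\upsilon$, and sets $\bc:=\bc^0+\epsilon_p\bm\upsilon$ and $\tJ(0):=\bJ(0)$. Let $\hat{\bmu}(t)$ and $\hat{\blam}(t)$ be the empirical channel law and arrival mean over the explore slots before $t$, or zero if there are none. Slot $t$ has three steps, all coins being independent of each other and of the arrivals and channels.

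\begin{enumerate}
\item \textbf{Keep or redraw.} Let $\hat{\bx}(t)=(\hat{\bm\sigma}(t),\hat{\bm\beta}(t))$ be an optimal solution of $L_{\bc}(\hat{\bmu}(t),\hat{\blam}(t)+\epsilon_g)$. With probability $\epsilon_s$, draw $\tJ(t)$ from $\hat{\bm\sigma}(t)$. Otherwise set $\tJ(t):=\tJ(t-1)$.
\item \textbf{Explore or exploit.} With probability $\epsilon_l(t):=2(\log t)/t$, explore: set $\bJ(t):=\mathbf 1$ and record $(\bA(t),H(t))$. Otherwise set $\bJ(t):=\tJ(t)$.
\item \textbf{Max-Weight.} Choose $\bS(t)$ to maximize $\bQ(t)\cdot\br$ over $\br\in\mathcal R(\bJ(t),H(t))$.
\end{enumerate}

The program needs to be solved only at a redraw, but it is convenient to define $\hat{\bx}(t)$ in every slot. Ties may be broken by any non-anticipating rule. If the program is infeasible, a case left unspecified in \cite{KAASS18}, such a rule may pick any $\hat{\bx}(t)\in\mathcal X$.

Let $\EE_t$ denote conditional expectation given $\bm\upsilon$, everything that happens before slot $t$, and $\hat{\bx}(t)$. By Step~1, every function $f$ on $\mathcal J$ that is determined by this information satisfies
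\begin{equation}\label{eq:redraw}
\EE_t\bigl[f(\tJ(t))\bigr]=(1-\epsilon_s)\,f(\tJ(t-1))+\epsilon_s\sum_j\hat\sigma_j(t)f(j).
\end{equation}

Call slot $t$ \emph{accurate} if
\[
\bar{\mathsf R}\,\|\hat{\bmu}(t)-\bmu\|_1+\|\hat{\blam}(t)-\blam\|_\infty\le\epsilon_g/2 .
\]
This event is determined before slot $t$. The next lemma, also proved in Appendix~\ref{app:lemmas}, contains all that we need about learning.

\begin{lemma}\label{lem:accurate}
Let $\epsilon_g>0$ and $\blam+2\epsilon_g\in\Lambda(\bmu)$, and take $\bx^*$ from Lemma~\ref{lem:compare}.
\begin{enumerate}
\item[(I)] Almost surely, all but finitely many slots are accurate.
\item[(II)] In every accurate slot $t$,
\[
\bs(\hat{\bx}(t),\bmu)\ge\blam+\epsilon_g/2,\qquad
\bc^0\cdot\hat{\bx}(t)\le\bc^0\cdot\bx^*+\epsilon_p\sqrt{2(|\mathcal H|+1)} .
\]
\end{enumerate}
\end{lemma}

\subsection{Performance Guarantees}

The following is \cite[Theorem~3]{KAASS18}, with explicit constants.

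\begin{theorem}\label{thm:main}
Let $\epsilon_g>0$ and $\blam+2\epsilon_g\in\Lambda(\bmu)$, and let $\epsilon_p,\epsilon_s\in(0,1)$. From every initial condition, the policy $\phi=\phi(\epsilon_p,\epsilon_s,\epsilon_g)$ has the following properties.
\begin{enumerate}
\item With $\kappa:=\max\{M\mathsf C_0,\sqrt{2(|\mathcal H|+1)}\}$ and $\gamma(\epsilon_g):=2M\mathsf C_1\epsilon_g/\eta$,
\[
C^{\phi}(\bmu,\blam)\le C^{\mathfrak M}(\bmu,\blam)+\kappa(\epsilon_p+\epsilon_s)+\gamma(\epsilon_g).
\]
\item For every $\bar Q>0$,
\begin{equation}\label{eq:tail}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\PP\bigl[\|\bQ(t)\|_1\le\bar Q\bigr]\ge1-\frac{2B}{\epsilon_s\epsilon_g\bar Q}.
\end{equation}
In particular, $\phi$ is stable.
\end{enumerate}
\end{theorem}

As in the proof in \cite{KAASS18}, the network size enters $\kappa$ through $M$ and $|\mathcal H|$, and $\gamma$ depends on $(\bmu,\blam)$.

\begin{proof}[Proof Outline]
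Both parts come from \eqref{eq:redraw}. Taking $f$ to be the activation cost transfers the cost bound of Lemma~\ref{lem:accurate} from $\hat{\bx}(t)$ to the policy. Taking $f$ to be the expected maximum weight gives the drift bound of Section~\ref{sec:drift}, which we sum for as long as the slots remain accurate. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\begin{remark}
The same proof allows $\epsilon_p=0$, so the random perturbation can be dropped from the policy. It also allows any deterministic exploration probabilities with $\epsilon_l(t)\to0$ and $\sum_t\epsilon_l(t)=\infty$. If the true statistics replace the estimates, every slot is accurate and no exploration is needed. This recovers \cite[Theorem~2]{KAASS18}.
\end{remark}

\subsection{Discussion: Comparison with the Original Proof}\label{sec:discussion}

\emph{1. The linear program:} The argument in \cite{KAASS18} needs uniqueness of the perturbed optimum, and continuity of both the value and the optimizer, for which it draws on the theory of parametric linear programs (Lemmas~1 and~2 there). Here one convex combination produces $\bx^*$, which is feasible for the estimated program in every accurate slot.

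\emph{2. The activation process:} That argument shows that the transition matrices converge, controls the resulting time-inhomogeneous chain by coefficients of ergodicity, and bounds a multi-step drift (Lemmas~8, 3 and~5 there). Here these steps are replaced by the identity \eqref{eq:redraw} and a one-step computation. Avoiding the long window also lowers the queue threshold $\bar Q$ given by the proof from order $\epsilon_s^{-1}\epsilon_g^{-2}$ to order $\epsilon_s^{-1}\epsilon_g^{-1}$.

\emph{3. The learning time:} That argument starts the drift sum at a random time, whose second moment it bounds by three concentration inequalities (Lemmas~6 and~7 there). Here the sum starts at a deterministic time and is cut off at the first inaccurate slot, so the strong law is enough.

\section{A One-Step Drift Bound}\label{sec:drift}

Define the \emph{weight} of an activation state $j$ at queue lengths $\bq$ by
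\[
w(j,\bq):=\sum_h\mu(h)\max_{\br\in\mathcal R(j,h)}\bq\cdot\br .
\]
A maximum is at least an average, so every $\bx=(\bm\sigma,\bm\beta)\in\mathcal X$ satisfies
\begin{equation}\label{eq:average}
\sum_j\sigma_j\,w(j,\bq)\ge\bq\cdot\bs(\bx,\bmu).
\end{equation}
Let $\theta:=(1-\epsilon_s)/\epsilon_s$, which is the mean number of further slots for which the current state is kept. Our Lyapunov function credits the queues in advance with the service of those slots:
\[
V(t):=\tfrac12\|\bQ(t)\|_2^2-\theta\,w\bigl(\tJ(t-1),\bQ(t)\bigr)+\tfrac12\theta^2B .
\]

\begin{lemma}\label{lem:drift}
Under $\phi(\epsilon_p,\epsilon_s,\epsilon_g)$, for every $t\ge1$ we have $V(t)\ge0$ and
\[
\EE_t[V(t+1)]\le V(t)+\frac{B}{\epsilon_s}-\bQ(t)\cdot\bigl(\bs(\hat{\bx}(t),\bmu)-\blam\bigr).
\]
\end{lemma}

\begin{proof}
Write $\bq:=\bQ(t)$ and $W:=\EE_t[w(\tJ(t),\bq)]$. Every rate vector has $\theta\,\bq\cdot\br\le\frac12\|\bq\|_2^2+\frac12\theta^2B$, so $V(t)\ge0$.

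Since $\bJ(t)$ is $\tJ(t)$ or $\mathbf 1$, the Max-Weight rule and \eqref{eq:inclusion} give $\bq\cdot\bS(t)\ge\bq\cdot\br$ for all $\br\in\mathcal R(\tJ(t),H(t))$. The channel state $H(t)$ is independent of the past, $\hat{\bx}(t)$ and $\tJ(t)$ taken together, so $\EE_t[\bq\cdot\bS(t)]\ge W$. Squaring \eqref{eq:queue} now gives
\begin{equation}\label{eq:square}
\EE_t\bigl[\tfrac12\|\bQ(t+1)\|_2^2\bigr]\le\tfrac12\|\bq\|_2^2+\bq\cdot\blam-W+B .
\end{equation}
Also $\|\bQ(t+1)-\bq\|_2\le\sqrt B$. Hence $\bQ(t+1)\cdot\br\ge\bq\cdot\br-B$ for every rate vector, and
\begin{equation}\label{eq:lipschitz}
\EE_t\bigl[w(\tJ(t),\bQ(t+1))\bigr]\ge W-B .
\end{equation}
Subtract $\theta$ times \eqref{eq:lipschitz} from \eqref{eq:square} and use $1+\theta=1/\epsilon_s$:
\[
\EE_t[V(t+1)]\le\tfrac12\|\bq\|_2^2+\tfrac12\theta^2B+\bq\cdot\blam+\frac{B}{\epsilon_s}-\frac{W}{\epsilon_s}.
\]
Finally, \eqref{eq:redraw} with $f=w(\cdot,\bq)$, followed by \eqref{eq:average}, gives
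\[
\frac{W}{\epsilon_s}
=\theta\,w(\tJ(t-1),\bq)+\sum_j\hat\sigma_j(t)\,w(j,\bq)
\ge\theta\,w(\tJ(t-1),\bq)+\bq\cdot\bs(\hat{\bx}(t),\bmu).
\]
Substituting this into the previous display proves the lemma.
\end{proof}

\begin{remark}
If $\mathbf P$ is the transition matrix that redraws from $\bm\sigma$ with probability $\epsilon_s$ and otherwise stays put, then $g=f/\epsilon_s$ solves the Poisson equation $g-\mathbf Pg=f-\bm\sigma\cdot f$. This solution does not involve $\bm\sigma$. That is why Lemma~\ref{lem:drift} has no error term for changes in $\hat{\bm\sigma}(t)$.
\end{remark}

\section{Conclusion}

The guarantees of \cite{KAASS18} do not depend on the learned activation distribution settling down. Under the hypotheses of that paper, every distribution the policy uses is eventually cheap and has positive surplus. The keep-or-redraw identity turns these two facts into near-optimal cost and stability.

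\appendices

\section{Proofs of Lemmas~\ref{lem:compare} and~\ref{lem:accurate}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
(I) Under $\varphi$, define $\bx(t)$ by
\[
\sigma_j(t):=\PP[\bJ(t)=j],\qquad
\beta_{j,h,\br}(t):=\PP[\bJ(t)=j,\ \bS(t)=\br\mid H(t)=h].
\]
If $\mu(h)=0$, split $\sigma_j(t)$ arbitrarily over $\mathcal R(j,h)$ instead. Since $\bJ(t)$ and $H(t)$ are independent, $\bx(t)\in\mathcal X$. Moreover $\bs(\bx(t),\bmu)=\EE[\bS(t)]$ and $\bc^0\cdot\bx(t)\le\EE[C(t)]$. By \eqref{eq:queue}, $\bQ(T+1)\ge\sum_{t=1}^T(\bA(t)-\bS(t))$. So the average $\bar{\bx}(T)\in\mathcal X$ of $\bx(1),\dots,\bx(T)$ satisfies
\[
\bs(\bar{\bx}(T),\bmu)\ge\bm\nu-\frac{\EE[\bQ(T+1)]}{T},\qquad
\bc^0\cdot\bar{\bx}(T)\le\frac1T\sum_{t=1}^T\EE[C(t)].
\]
By ergodicity $\bQ(T+1)$ converges in distribution, so $\bQ(T+1)/T\to0$ in probability. This ratio is uniformly bounded, so its mean also tends to $0$. Any limit point of $\bar{\bx}(T)$ has the required properties.

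(II) Part (I) with $\bm\nu=\blam+2\epsilon_g$ gives $\eta\ge2\epsilon_g$. Let $\bx^1$ attain $\eta$, and let $\bx^0$ be optimal for $L_{\bc^0}(\bmu,\blam)$. Part (I) with $\bm\nu=\blam$ gives $\bc^0\cdot\bx^0\le C^{\mathfrak M}(\bmu,\blam)$. Put $p:=2\epsilon_g/\eta\le1$ and $\bx^*:=(1-p)\bx^0+p\bx^1$. The surplus of $\bx^*$ is at least $p\eta=2\epsilon_g$, and $\bc^0\cdot\bx^*\le\bc^0\cdot\bx^0+pM\mathsf C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
(I) The exploration coins are independent and $\sum_t\epsilon_l(t)=\infty$. By the second Borel--Cantelli lemma, there are almost surely infinitely many explore slots. Given these coins, the recorded samples are i.i.d.\ copies of $(\bA(1),H(1))$. The strong law gives $(\hat{\bmu}(t),\hat{\blam}(t))\to(\bmu,\blam)$ almost surely.

(II) For $\bx\in\mathcal X$ and each $h$, the entries of $\sum_{j,\br}\beta_{j,h,\br}\br$ lie in $[0,\bar{\mathsf R}]$. In an accurate slot, the estimated surplus $\bs(\bx,\hat{\bmu}(t))-\hat{\blam}(t)$ of every $\bx\in\mathcal X$ is therefore within $\epsilon_g/2$ of its true surplus, entry by entry. In particular $\bx^*$ has estimated surplus at least $\epsilon_g$, so it is feasible for the estimated program. Hence $\hat{\bx}(t)$ is an optimal solution of that program. Its estimated surplus is at least $\epsilon_g$, so its true surplus is at least $\epsilon_g/2$.

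Optimality gives $\bc\cdot\hat{\bx}(t)\le\bc\cdot\bx^*$, and so
\[
\bc^0\cdot\hat{\bx}(t)\le\bc^0\cdot\bx^*+\epsilon_p\|\bx^*-\hat{\bx}(t)\|_2 .
\]
A point of $\mathcal X$ consists of $|\mathcal H|+1$ probability vectors, namely $\bm\sigma$ and one block of $\bm\beta$ for each $h$. Two probability vectors are at squared distance at most $2$, so the last norm is at most $\sqrt{2(|\mathcal H|+1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Cost Optimality}

Let $a_t:=\mathsf C_1\EE\|\tJ(t)\|_1$. By \eqref{eq:redraw},
\[
a_t=(1-\epsilon_s)a_{t-1}+\epsilon_s\,\EE[\bc^0\cdot\hat{\bx}(t)] .
\]
All terms are bounded. Take upper limits and rearrange, and then apply Lemma~\ref{lem:accurate}, noting that $\bc^0\cdot\hat{\bx}(t)\le M\mathsf C_1$ always holds. This gives
\[
\limsup_{t\to\infty}a_t\le\limsup_{t\to\infty}\EE[\bc^0\cdot\hat{\bx}(t)]\le\bc^0\cdot\bx^*+\kappa\epsilon_p .
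\]
Let $t\ge2$. If neither $t-1$ nor $t$ is an explore slot, then $\bJ=\tJ$ in both, and a switching cost arises only if slot $t$ has a redraw. Therefore
\[
\EE[C(t)]\le a_t+M\mathsf C_0\epsilon_s+M(\mathsf C_0+\mathsf C_1)\bigl(\epsilon_l(t-1)+\epsilon_l(t)\bigr).
\]
Since $\epsilon_l(t)\to0$, we obtain $C^\phi(\bmu,\blam)\le\bc^0\cdot\bx^*+\kappa(\epsilon_p+\epsilon_s)$. Lemma~\ref{lem:compare}(II) now gives part~1.

\subsection{Stability}

Fix $k\ge1$. For $t\ge k$, let $I_t$ be the indicator that the slots $k,\dots,t$ are all accurate. It is determined before slot $t$, and $I_{t+1}V(t+1)\le I_tV(t+1)$ because $V\ge0$. Multiplying the bound of Lemma~\ref{lem:drift} by $I_t$ and using Lemma~\ref{lem:accurate}(II), we get
\[
\EE[I_{t+1}V(t+1)]\le\EE[I_tV(t)]+\frac{B}{\epsilon_s}-\frac{\epsilon_g}{2}\,\EE\bigl[I_t\|\bQ(t)\|_1\bigr].
\]
Sum over $t=k,\dots,T$. Since $V\ge0$ and $\EE[V(k)]<\infty$,
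\[
\limsup_{T\to\infty}\frac1T\sum_{t=k}^T\EE\bigl[I_t\|\bQ(t)\|_1\bigr]\le\frac{2B}{\epsilon_s\epsilon_g}.
\]
By Markov's inequality, $\PP[\|\bQ(t)\|_1>\bar Q]\le\PP[I_t=0]+\EE[I_t\|\bQ(t)\|_1]/\bar Q$. The first $k-1$ slots do not affect the time average, so
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\PP\bigl[\|\bQ(t)\|_1>\bar Q\bigr]
\le\PP[\text{some slot } t\ge k\text{ is not accurate}]+\frac{2B}{\epsilon_s\epsilon_g\bar Q}.
\]
By Lemma~\ref{lem:accurate}(I), the first term on the right tends to $0$ as $k\to\infty$. This proves \eqref{eq:tail}. Definition~\ref{def:stable} then holds with $\bar Q=4B/(\epsilon_s\epsilon_g)$ and $\rho=1/3$, neither of which depends on the initial condition. \hfill$\square$

\end{document}
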